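# Universal Approximation by Radial-Basis-Function Networks: A Proof by Finite Sums

Claude

*Autonomous unpublished manuscript*

Radial-basis-function (RBF) networks with one hidden layer can approximate every function in $L^p(\mathbb R^r)$, $1\le p<\infty$, even when all kernel nodes share one smoothing factor. This theorem is due to Park and Sandberg. The usual proofs first approximate the target by a convolution integral, and then approximate the integral by a network.

This paper gives a proof without the convolution integral. When the target and the kernel are step functions on a common grid, they can be interchanged in the network sum without changing its value. The error is then estimated by the triangle inequality for finite sums. The same argument gives uniform approximation on compact sets.

## 1 Introduction

A basic question about a class of feedforward networks is whether its members come arbitrarily close to every function of interest. Consider RBF networks with $r$ inputs, one output, a kernel $K:\mathbb R^r\to\mathbb R$, and a common smoothing factor. Their responses are the functions

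$$q(x)=\sum_{i=1}^M w_i\,K\!\left(\frac{x-z_i}{\sigma}\right) \tag{1.1}$$

with $M\ge1$, $\sigma>0$, $w_i\in\mathbb R$, and $z_i\in\mathbb R^r$. Denote this family by $S_K$. Radial symmetry of $K$ will not be needed.

The main theorem of Park and Sandberg (1991) states that $S_K$ is dense in $L^p(\mathbb R^r)$ for every $p\in[1,\infty)$, provided that $K$ is integrable, bounded, continuous almost everywhere, and has nonzero integral. Their proof combines an approximate-identity lemma with an analysis of Riemann sums. Later work on closely related problems keeps the lemma and treats the second stage by Hahn–Banach separation (Nguyen *et al.* 2023) or by Minkowski's integral inequality (Nguyen *et al.* 2025).

Here both stages are replaced by one identity between finite sums. For step functions, a sum of translates of the kernel weighted by the target is *equal* to a sum of translates of the target weighted by the kernel. The first sum has the form of a network. The second is close to the target when the kernel is narrow and has integral one.

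Section 2 contains the proofs, and Section 3 compares them with earlier ones.

## 2 Main Results

We write $L^p$ for $L^p(\mathbb R^r)$, $\|\cdot\|_p$ for its norm, $1_E$ for the characteristic function of $E$, and $|x|=\max_j|x_j|$ for $x\in\mathbb R^r$. Translation is denoted by $(\tau_zu)(x)=u(x-z)$. Integrals are over $\mathbb R^r$.

For $h\in\{1,\frac12,\frac14,\dots\}$, the *cells* of mesh $h$ are the cubes $z+[0,h)^r$ with $z\in h\mathbb Z^r$. A *step function* of mesh $h$ is constant on each of these cells and zero on all but finitely many. It is then also a step function of every finer mesh. We use two elementary facts, valid for $p\in[1,\infty)$.

**(A)** *Every $u\in L^p$ is an $L^p$ limit of step functions. If $u\in L^1\cap L^p$, they can be chosen to converge in both norms.*

Indeed, simple functions that tend to $u$ pointwise and are dominated by $|u|$ reduce this to $u=1_E$, with $E$ of finite measure. Such a set differs from a finite union of cells by a set of arbitrarily small measure $\eta$, and the errors in the two norms are then $\eta$ and $\eta^{1/p}$.

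**(B)** *If $f$ is a step function, then $\|f-\tau_zf\|_p\to0$ as $z\to0$.*

Indeed, a cell and its translate by $z$ differ by a set of measure at most $2rh^{r-1}|z|$.

**Lemma 1.** *If $f$ and $s$ are step functions of mesh $h$, then, with sums over $z\in h\mathbb Z^r$,*

$$\sum_z f(z)\,\tau_z s=\sum_z s(z)\,\tau_z f .$$

*Proof.* On the cell $w+[0,h)^r$ the two sides have the constant values $\sum_z f(z)s(w-z)$ and $\sum_z s(z)f(w-z)$. The substitution $z\mapsto w-z$ turns one into the other. ∎

A bounded integrable kernel lies in every $L^p$, since $\int|K|^p\le\|K\|_\infty^{p-1}\|K\|_1$. The next statement therefore contains the main theorem of Park and Sandberg (1991).

**Theorem 1.** *Let $p\in[1,\infty)$, and let $K\in L^1\cap L^p$ satisfy $\int K\neq0$. Then $S_K$ is dense in $L^p$.*

*Proof.* Multiplying $K$ by a constant, assume that $\int K=1$. By (A) it suffices to approximate a step function $f$. Put

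$$\omega(t)=\sup_{|z|\le t}\|f-\tau_zf\|_p .$$

This function is nondecreasing, is bounded by $2\|f\|_p$, and by (B) tends to $0$ as $t\to0$.

Fix $\sigma>0$ and let $k(x)=\sigma^{-r}K(x/\sigma)$. By (A) there are step functions $s$ tending to $k$ in both $L^1$ and $L^p$. Their integrals tend to $1$, so after dividing by these we may assume that $\int s=1$. For each $s$, take a mesh $h\le\sigma$ common to $f$ and $s$, and form the network

$$q=h^r\sum_{z\in h\mathbb Z^r} f(z)\,\tau_zk\ \in S_K .$$

Since $h^r\sum_z s(z)=1$, Lemma 1 gives

$$f-q=h^r\sum_z s(z)\,(f-\tau_zf)+h^r\sum_z f(z)\,\tau_z(s-k). \tag{2.1}$$

For $y$ in the cell at $z$ we have $s(y)=s(z)$ and $|z|\le|y|+\sigma$. Hence, by the triangle inequality,

$$\|f-q\|_p\le\int|s(y)|\,\omega(|y|+\sigma)\,dy+\|f\|_1\,\|s-k\|_p . \tag{2.2}$$

Let $s\to k$, using that $\omega$ is bounded, and then rescale $y$. This gives

$$\inf_{q\in S_K}\|f-q\|_p\le\int|K(y)|\,\omega(\sigma|y|+\sigma)\,dy . \tag{2.3}$$

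As $\sigma\to0$, the right side tends to $0$ by dominated convergence. ∎

The other results of Park and Sandberg (1991) follow quickly. With $C_n=[-n,n]^r$ and $1\le p\le\infty$, define

$$d_p(u,v)=\sum_{n=1}^\infty2^{-n}\,\frac{\|(u-v)1_{C_n}\|_p}{1+\|(u-v)1_{C_n}\|_p}.$$

Splitting the sum at any positive integer $m$ shows that

$$d_p(u,v)\le\|(u-v)1_{C_m}\|_p+2^{-m}. \tag{2.4}$$

**Corollary 1.** *Under the hypotheses of Theorem 1, $S_K$ is dense in $L^p_{\rm loc}(\mathbb R^r)$ for the metric $d_p$.*

*Proof.* Given $u\in L^p_{\rm loc}(\mathbb R^r)$, apply Theorem 1 to $u1_{C_m}$ with $m$ large, and use 2.4. ∎

Identity 2.1 holds at every point, so it also yields uniform approximation.

**Theorem 2.** *Let $K$ be continuous and integrable, with $\int K\ne0$. Then every continuous $u:\mathbb R^r\to\mathbb R$ can be approximated uniformly on each $C_m$ by members of $S_K$. Consequently, $S_K$ is dense in $C(\mathbb R^r)$ for the metric $d_\infty$.*

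*Proof.* Assume that $\int K=1$, and fix $m$ and $\epsilon>0$. After multiplying by a continuous cutoff equal to $1$ on $C_m$, we may suppose that $u$ has compact support, and so is uniformly continuous. Sampling $u$ on a fine grid gives a step function $f$ with $|u-f|\le\epsilon$ everywhere.

Define $\omega$ as before, but with the supremum norm. It is bounded and nondecreasing, and $\omega(t)\le3\epsilon$ for small $t$. By dominated convergence we can fix $\sigma$ so that the integral in 2.3 is less than $4\epsilon\|K\|_1$. Let $k(x)=\sigma^{-r}K(x/\sigma)$.

Choose an integer $N$ such that $D=[-N,N)^r$ contains $x-z$ whenever $x\in C_m$ and $f(z)\neq0$. There are step functions $s$ tending to $k$ both in $L^1$ and uniformly on $D$: inside $D$ sample $k$ on finer and finer grids, and outside $D$ use (A). Division by $\int s$ preserves both limits, so assume that $\int s=1$. With $h$ and $q$ as before, 2.1 gives

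$$\sup_{C_m}|f-q|\le\int|s(y)|\,\omega(|y|+\sigma)\,dy+\|f\|_1\sup_D|s-k| .$$

As $s\to k$, the right side tends to the integral in 2.3. Thus some $q\in S_K$ satisfies $\sup_{C_m}|u-q|\le\epsilon+4\epsilon\|K\|_1$. The last assertion follows from 2.4. ∎

**Corollary 2.** *Let $\mu$ be a finite Borel measure on $\mathbb R^r$. Under the hypotheses of Theorem 2, $S_K$ is dense in $C(\mathbb R^r)$ for*

$$\rho_\mu(u,v)=\inf\{\epsilon>0:\mu\{|u-v|>\epsilon\}<\epsilon\}.$$

*Proof.* Given $u$ and $\epsilon$, choose $m$ with $\mu(\mathbb R^r\setminus C_m)<\epsilon$, and then $q\in S_K$ with $|u-q|\le\epsilon$ on $C_m$. Then $\rho_\mu(u,q)\le\epsilon$. ∎

## 3 Conclusions and Discussion

The proof of Theorem 1 uses facts (A) and (B), a change of index in a finite sum, the triangle inequality, and dominated convergence. It works because the mesh $h$ does not appear on the right side of 2.2. The grid can be refined as far as the kernel requires, and the added nodes cost nothing in the estimate.

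The closest earlier arguments all pass through the convolution $k*f$. Each needs the theorem that $k*f$ belongs to $L^p$ and tends to $f$ as $\sigma\to0$. Each then needs a second argument to get from $k*f$ to a network.

- Park and Sandberg (1991) use Riemann sums. Pointwise convergence comes from Lebesgue's criterion for Riemann integrability. Convergence in $L^p$ then takes Jensen's inequality, two tail estimates, and dominated convergence.
- Nguyen *et al.* (2023, Lemmas 3 and 4) use Hahn–Banach separation, the Riesz representation of the dual of $L^p$, and Fubini's theorem.
- Nguyen *et al.* (2025, Step 1 of Lemma 1, and Lemma 3) replace the target by point masses on small cubes. They use continuity of translation for a general $L^p$ kernel, and Minkowski's integral inequality in each of the two stages.

The last two papers concern probability densities, but their arguments adapt to Theorem 1 and are the simplest earlier routes to it that we know. Compared with them, the present proof has one error estimate in place of two separate approximation results. It needs no convolution integral, no interchange of integrals, no integral form of Minkowski's inequality, and no duality. No other tool takes their place: the earlier routes also rest on facts like (A) and (B), from which continuity of translation in $L^p$ is derived.

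Several ingredients are old. Lemma 1 is the commutativity of discrete convolution. The network $q$ has the same form as that of Park and Sandberg (1991), with weights proportional to samples of an approximation to the target. The right side of 2.3 is a slight variant of the classical bound for $\|k*f-f\|_p$. Nearest in spirit to Lemma 1 is the principle that a convolution can be approximated by translates of either factor. Feichtinger and Gumber (2020, Section 3), who credit a book of Reiter for the idea, prove a version of it by replacing both factors with compactly supported continuous functions. They deduce density theorems for Schwartz kernels in many Banach spaces, again in two stages. What is added here is the choice of step functions on a common grid, which makes the interchange exact and the convolution integral unnecessary. We know of no earlier proof of the theorem along these lines.

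Theorem 1 requires neither boundedness nor any continuity of $K$. We do not claim this generality as new: for $p=1$ see Park and Sandberg (1993), and for other $p$ it can be obtained by adapting the later arguments above. Related density results, in which the smoothing factor may vary from node to node, are given by Kahane (1976) and Cybenko (1989).

## References

Cybenko, G. 1989. Approximation by superpositions of a sigmoidal function. *Math. Control, Signals, Syst.* **2**, 303–314.

Feichtinger, H. G., and Gumber, A. 2020. Completeness of shifted dilates in invariant Banach spaces of tempered distributions. arXiv:2008.06119.

Kahane, C. S. 1976. On the density of the dilations and translates of function in $L_1$. *Časopis Pěst. Mat.* **101**, 234–236.

Nguyen, H. D., Nguyen, T., Westerhout, J., and Guo, X. 2025. Approximation rates for finite mixtures of location-scale models and fast least-squares estimators. arXiv:2508.10612.

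Nguyen, T., Chamroukhi, F., Nguyen, H. D., and McLachlan, G. J. 2023. Approximation of probability density functions via location-scale finite mixtures in Lebesgue spaces. *Commun. Statist. Theory Methods*. arXiv:2008.09787.

Park, J., and Sandberg, I. W. 1991. Universal approximation using radial-basis-function networks. *Neural Comp.* **3**, 246–257.

Park, J., and Sandberg, I. W. 1993. Approximation and radial-basis-function networks. *Neural Comp.* **5**, 305–316.
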